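# Garbage-Free Quantum Algorithms for (Coarse) Correlated Equilibria of General-Sum Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known quantum algorithms for correlated equilibria (CE) and coarse correlated equilibria (CCE) leave their output entangled with a record of their random choices. We ask whether this garbage can be removed, leaving the pure state $\sum_a\sqrt{q(a)}|a\rangle$ of an approximate equilibrium $q$. This forces all runs to agree on one equilibrium, and agreeing on a classical description takes exponentially many queries. Nevertheless, for $m$ players, $n$ actions and fixed $\varepsilon$, we prepare a garbage-free $\varepsilon$-CCE with $\mathrm{poly}(m)\,n^{1/2+o(1)}$ queries. The exponent of $n$ is optimal. When $m$ exceeds a polylogarithm of $n$, we prepare a garbage-free $\varepsilon$-CE with $\min\{\mathrm{poly}(m)\sqrt n,\ \tilde O(mn)\}$ queries. For arbitrary $m,n,\varepsilon$, quasi-polynomially many queries suffice.

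## 1 Introduction

**Motivations.** A correlated equilibrium is a probability distribution, so a quantum algorithm can naturally return it as a state. Li, Wang, and Zhang [1] introduced this task. Given the oracle

$$\mathcal O_{\mathcal L}|i\rangle|a\rangle|0\rangle=|i\rangle|a\rangle|\mathcal L_i(a)\rangle$$

for the losses $\mathcal L_i:[n]^m\to[0,1]$, they prepare a state $\sum_a\sqrt{q(a)}|a\rangle|\psi_a\rangle$ in which $q$ is an $\varepsilon$-CE or $\varepsilon$-CCE. For fixed $\varepsilon$, they use $\tilde O(m\sqrt n)$ queries. The garbage states $|\psi_a\rangle$ are arbitrary, and $q$ changes from run to run.

The garbage-free state $|q\rangle=\sum_a\sqrt{q(a)}|a\rangle$ is a stronger resource [2]. For example, a swap test on two such states estimates the overlap of their distributions, however large the supports. Garbage cannot be removed cheaply in general: doing so for a black-box sampler is the index erasure problem, which needs exponentially many queries [3, 4].

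Games add a second obstacle. An algorithm that leaves no record must produce essentially the same equilibrium every time. In zero-sum games, regularization singles out a solution that is easy to approximate. In general-sum games, one could try to use the trajectory of multiplicative weight updates (MWU) with exact loss vectors. However, the bound on the simulation error grows by a factor $1+O(\varepsilon m)$ per round. This gives an $n^{O(\log m/\varepsilon^2)}$-query algorithm, which loses the quantum speedup even for two players.

**Contributions.** We study the following problem, which to our knowledge has not been considered before.

**Problem 1 (Garbage-free equilibrium).** Given $m,n\ge2$ and $\varepsilon,\delta\in(0,1/2)$, construct a unitary circuit $U$, calling $\mathcal O_{\mathcal L}$ and its inverse, such that every game has an $\varepsilon$-(coarse) correlated equilibrium $q$ with

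$$\big\|U|0\rangle|0\rangle-|q\rangle|0\rangle\big\|\le\delta .$$

Our main result is that the quadratic speedup in $n$ survives.

**Theorem 1.** For fixed $\varepsilon,\delta$ and all $m,n$, a garbage-free $\varepsilon$-CCE can be prepared with

$$m^{O(1)}\sqrt n\cdot 2^{O((\log n\log\log n)^{2/3})}=m^{O(1)}n^{1/2+o(1)}$$

queries. The exponent of $m$ is an absolute constant.

A large number of players turns out to help.

**Theorem 2.** For fixed $\varepsilon,\delta$, there is a constant $C$ such that, whenever $m\ge(\log 2n)^C$, a garbage-free $\varepsilon$-CE can be prepared with $\min\{m^{O(1)}\sqrt n,\ \tilde O(mn)\}$ queries.

In particular, two-action games need only $\tilde O(m)$ queries, which is optimal up to logarithms. The next theorem allows any precision.

**Theorem 3.** For all $m,n,\varepsilon,\delta$, a garbage-free $\varepsilon$-CE can be prepared with $(mn/\varepsilon)^{O(\log(mn/\varepsilon))}\delta^{-O(1)}$ queries.

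The obvious approach is to compute a fixed description of an equilibrium, prepare its state, and uncompute. A short consequence of known results rules this out.

**Theorem 4.** There is a constant $\varepsilon_0>0$ with the following property. Suppose that, on every two-action game, a quantum algorithm outputs with probability at least $2/3$ one particular string, and that this string alone specifies an $\varepsilon_0$-CE. Then the algorithm makes $2^{\Omega(m)}$ queries.

*Table 1. Query bounds for fixed $\varepsilon$ and $\delta$.*

| Reference | Output | Players | Queries |
|---|---|---|---|
| [1] | CE or CCE with garbage | any | $\tilde O(m\sqrt n)$ |
| Direct simulation of MWU | garbage-free CCE | any | $n^{O(\log m/\varepsilon^2)}$ |
| Theorem 1 | garbage-free CCE | any | $m^{O(1)}n^{1/2+o(1)}$ |
| Theorem 2 | garbage-free CE | $m\ge\mathrm{polylog}\,n$ | $\min\{m^{O(1)}\sqrt n,\tilde O(mn)\}$ |
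| Theorem 4 | fixed description, $n=2$ | any | $2^{\Omega(m)}$ |

We count only queries. The constant in $m^{O(1)}$ is large, and we have not tried to optimize it.

**Techniques.** With few players, we run many copies of sampled MWU for a short block of rounds and restart from their average endpoint. Sampling makes the expected endpoint a smooth function of the starting point, so errors are amplified once per block instead of once per round. Convexity preserves the regret bound. Periodic averaging is familiar from distributed learning [5]; here it makes the output distribution reproducible.

With many players, we make the trajectory depend on a short seed and write that seed into the action profile. Each player, with small probability, plays one symbol of a codeword. List decoding then lets us erase the seed. The encoding is part of the dynamics, because even a small change to every player's strategy can alter all the losses.

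A short seed is obtained by random shifting and rounding, an idea of Saks and Zhou [6] that also underlies randomness stewards and replicable learning [7, 8]. Rounding every entry of a loss vector costs at least $n$ queries. Our main technical step is to round only a few *test actions* and extend the correction to the others by kernel ridge regression, in the style of the Nyström method [9]. We prove that this tiny correction contracts the errors inherited from earlier rounds. It is analogous to the control of chaos by small perturbations [10].

**Open questions.**

- Can the optimal exponents of $m$ and $n$ be attained together?
- Does Theorem 1 hold for CE with few players?
- Can the bound in Theorem 3 be made polynomial?

## 2 Preliminaries

### 2.1 Game theory and no-regret learning

A distribution $q$ on $[n]^m$ is an *$\varepsilon$-CE* if

$$\mathbb E_{a\sim q}\big[\mathcal L_i(a)-\mathcal L_i(\phi(a_i),a_{-i})\big]\le\varepsilon$$

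for every player $i$ and map $\phi:[n]\to[n]$. It is an *$\varepsilon$-CCE* if this holds for constant maps. Both sets are convex. The loss vector of player $i$ under a distribution $\mu$ has entries $\ell_i(\mu)_j=\mathbb E_{a\sim\mu}\mathcal L_i(j,a_{-i})$.

For $y\in\mathbb R^n$, let $\sigma(y)$ be the distribution proportional to $(e^{-y_j})_j$. Write $\|u\|_p^2=\sum_jp_ju_j^2$ for a distribution $p$, and $\chi(\mu'\|\mu)=\|\mu'/\mu-1\|_\mu$. Recall that $\chi$ dominates the $\ell_1$ distance, $\chi^2$ is jointly convex, and $1+\chi^2$ is multiplicative on products. We use three facts.

- **(S1)** $\|\sigma(y+u)-\sigma(y)\|_1\le\|u\|_\infty$.
- **(S2)** If the entries of $u$ lie in an interval of length $r$, then $\sigma(y+u)\le e^r\sigma(y)$ entrywise.
- **(S3)** If $\|u\|_\infty\le1/2$, then $\chi(\sigma(y+u)\|\sigma(y))\le3\|u\|_{\sigma(y)}$.

For (S1), the derivative along $u$ has $\ell_1$ norm $\mathbb E|u-\mathbb Eu|\le\|u\|_\infty$. The other two follow because the density ratio is $e^{-u}/\mathbb Ee^{-u}$.

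A *Gibbs scheme* consists of integers $T,K$ and fixed weights $\beta_{t,k,\tau}\in[0,1]$. After seeing loss vectors $\ell^1,\dots,\ell^{t-1}$, it plays

$$\frac1K\sum_{k=1}^K\sigma\Big(\sum_{\tau<t}\beta_{t,k,\tau}\ell^\tau\Big).$$

We use two schemes. Their guarantees hold for every sequence of $T$ loss vectors in $[0,1]^n$.

- MWU has average external regret at most $\varepsilon/2$, with $K=1$ and $T=\Theta(\varepsilon^{-2}\log n)$.
- Multi-scale MWU has average swap regret at most $\varepsilon/2$, with $K=O(1/\varepsilon)$ and $T=(\log n/\varepsilon)^{O(1/\varepsilon)}$ ([11, Theorem 1.1]; see also [12]).

Below, *equilibrium* means CCE for the first scheme and CE for the second. Throughout, $\gamma=\varepsilon/8$, and $\zeta$ is a sufficiently small constant multiple of $\delta^2$.

**Lemma 1.** Let $x^1,\dots,x^T$ be product distributions with factors

$$x_i^t=\frac{1-\gamma}{K}\sum_k\sigma(y^t_{i,k})+\gamma\,\mathbf 1_{c_i^t},\tag{1}$$

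where $\mathbf 1_c$ is the point mass on action $c$. If $\|y^t_{i,k}-\sum_{\tau<t}\beta_{t,k,\tau}\ell_i(x^\tau)\|_\infty\le\varepsilon/4$ for all $t,i,k$, then $\frac1T\sum_tx^t$ is an $\varepsilon$-equilibrium.

*Proof.* By (S1), $x_i^t$ is within $2\gamma+\varepsilon/4=\varepsilon/2$ in $\ell_1$ of the strategy that the scheme prescribes on the same losses. This adds at most $\varepsilon/2$ to the average regret. ∎

### 2.2 Quantum computing

Losses have finitely many bits, and operations that do not call the oracle are free. The following consequences of minimum finding [13] and of amplitude amplification and estimation [14] are standard.

**Lemma 2.** Suppose that each entry of $y\in\mathbb R^n$ can be computed exactly with $Q$ queries. Then $O(Q\sqrt n)$ queries suffice to sample from $\sigma(y)$, or to find an index $j$ satisfying a given condition on $(j,y_j)$ if one exists. Moreover, $O(Q\sqrt n/\xi)$ queries suffice to estimate $\sum_je^{-y_j}$ within a factor $e^{\pm\xi}$. Failure probability $\alpha$ costs a further factor $O(\log(1/\alpha))$.

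We always make these failure probabilities small enough for a union bound over all calls. We also use $\||p\rangle-|p'\rangle\|^2\le\|p-p'\|_1$.

**Lemma 3 (Uncomputation).** Suppose that an algorithm $A$ outputs a random string $\omega$, and a circuit $V$ controlled on $\omega$ prepares a state $|\phi_\omega\rangle$. Run $A$ with measurements deferred. For every state $|\psi\rangle$,

$$\big\|A^\dagger VA|0\rangle|0\rangle-|0\rangle|\psi\rangle\big\|^2=\mathbb E_\omega\big\||\phi_\omega\rangle-|\psi\rangle\big\|^2 .$$

*Proof.* The inner product of the two vectors on the left is $\mathbb E_\omega\langle\psi|\phi_\omega\rangle$. ∎

Thus the description may vary between runs, provided that the state hardly does.

A *handle of cost $Q$* is a string specifying functions $f_1,\dots,f_m:[n]\to[0,1]$, each value of which can be computed exactly with $Q$ queries. It *represents* a product distribution $x$ if $\|f_i-x_i\|_1\le(\zeta/m)^2$ for all $i$. To obtain a handle for a distribution of the form (1), estimate the normalizations by Lemma 2 and cap the resulting values at $1$.

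**Lemma 4 (Erasure).** Let $q=\sum_{z\in Z}w_zx^z$, where $w$ is a known distribution and each $x^z$ is a product distribution determined by the game and the label $z$. Assume the following.

1. There are known lists $D(a)\subseteq Z$ of size at most $r$, with $\Pr_{z\sim w,\,a\sim x^z}[z\notin D(a)]=O(\zeta)$.
2. A $Q_1$-query algorithm maps $z$ to a handle of cost $Q_2$. For every $z$, with probability $1-O(\zeta/r)$, the handle represents some product distribution.
3. For $z\sim w$, with probability $1-O(\zeta)$, the handle represents $x^z$.

Then $|q\rangle$ can be prepared without garbage, with error $O(\sqrt\zeta)$, using $O(r(Q_1+mQ_2)+m\sqrt n\,Q_2)$ queries.

The proof is in Appendix A.1.

## 3 Quantum algorithm for few players

For $y=(y_1,\dots,y_m)$, the procedure $\mathsf{Block}(y)$ repeats the following step $H$ times: form $x=\bigotimes_i\sigma(y_i)$, draw $a\sim x$, and add $\varepsilon\mathcal L_i(\cdot,a_{-i})$ to each $y_i$. It returns the average $\hat\mu$ of the $H$ distributions $x$, and the final vector $\hat y$.

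> **Algorithm 1: Block-averaged MWU**
>
> 1. Set $\tilde y^0=0$ and $B=\lceil2\ln n/(\varepsilon^2H)\rceil$.
> 2. For $b=0,\dots,B-1$, run $\mathsf{Block}(\tilde y^b)$ independently $N$ times. Let $\tilde\mu^b$ and $\tilde y^{b+1}$ be the averages of the outputs.
> 3. Prepare the state of $\tilde q=\frac1B\sum_b\tilde\mu^b$ by Lemma 4.
> 4. Uncompute step 2.

The vectors are stored implicitly, through the sampled profiles. Short blocks keep the variance of $\hat\mu$ small, while long blocks reduce the number of times that errors are amplified. Appendix A.2 chooses $N$ and proves the resulting trade-off.

**Theorem 5.** For every integer $H\ge1$, Algorithm 1 prepares a garbage-free $\varepsilon$-CCE with $\sqrt n\,\big(e^{mH}(mH)^B\log n/\delta\big)^{O(1)}$ queries.

## 4 Quantum algorithms for many players

Both algorithms in this section define a trajectory of the form (1) from a short seed. The label $z$ of a round consists of its index and the part of the seed used so far. We encode $z$ in the actions $c_i^t$, using the following form of the Johnson bound (Appendix A.3).

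**Lemma 5.** Let $Z$ be a set of labels. In each case below, there are lists $D(a)\subseteq Z$ of size at most $8/\gamma^2$ with this property: for every $z$ and product distribution $\bar x$, there is a profile $c$ such that $a\sim\bigotimes_i((1-\gamma)\bar x_i+\gamma\mathbf 1_{c_i})$ satisfies $\Pr[z\notin D(a)]\le e^{-\gamma^2m/8}$.

- (a) $\ln|Z|\le\gamma^4m/256$. Here $c$ is a fixed function of $z$ and $\bar x$.
- (b) $n\ge2m$ and $|Z|\le(n/2)^{\lfloor\gamma^2m/13\rfloor}$. Here $c$ depends only on $z$.

### 4.1 Rounding every action

For a mesh $\rho$ and a shift $s\in\{0,\dots,P-1\}$, put $[u]_s=\rho\lfloor u/\rho+s/P\rfloor$. Then $|[u]_s-u|\le\rho$. The *margin* of $u$ is the distance from $u/\rho+s/P$ to the integers. A change in $u$ smaller than $\rho$ times its margin does not change $[u]_s$. For fixed $u$ and uniform $s$,

$$\Pr[\text{margin}\le\theta]\le2\theta+1/P.\tag{2}$$

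> **Algorithm 2: Rounded dynamics**
>
> Set $\rho=\varepsilon/4$ and $P=\lceil mnKT/\zeta\rceil$. For each round $t$:
>
> 1. Take a fresh uniform shift $s_t$, and let $z=(t,s_1,\dots,s_t)$.
> 2. Set $y^t_{i,k}=\big[\sum_{\tau<t}\beta_{t,k,\tau}\ell_i(x^\tau)\big]_{s_t}$, entrywise.
> 3. Define $x^t$ by (1), encoding $z$ by Lemma 5(a).

Applying Lemma 4 gives the next result (Appendix A.4).

**Theorem 6.** There is an absolute constant $C$ such that, if $m\ge C\varepsilon^{-4}T\log(mnKT/\delta)$, a garbage-free $\varepsilon$-equilibrium can be prepared with $\tilde O(mn)\cdot(KT/\varepsilon\delta)^{O(1)}$ queries.

### 4.2 Rounding only test actions

Divide the $T$ rounds into $B=\lceil T/H\rceil$ consecutive blocks of length at most $H\le T$. Set

$$\Lambda=\Big\lceil\frac{10(12m)^HKT}{\varepsilon\zeta}\Big\rceil,\quad\lambda=\Lambda^{-4},\quad R=\Lambda^{10},\quad F=\Lambda^{12},\quad\rho=\Lambda^{-34},\quad\xi=\Lambda^{-48}.$$

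Choose a prime $P\in[n\Lambda^{14},2n\Lambda^{14}]$. A *block seed* is a uniform triple $(\alpha,\alpha',s)\in\mathbb Z_P^3$. It defines the pairwise independent numbers $U_j=((\alpha j+\alpha')\bmod P)/P$.

Fix a player $i$, a distribution $\mu$ of full support, and $\beta\in[0,T]$. Put

$$v=\ell_i(\mu),\qquad G_{jj'}=\mathbb E_{a\sim\mu}\big[\mathcal L_i(j,a_{-i})\mathcal L_i(j',a_{-i})\big],\qquad p=\sigma(\beta v).$$

The test set is $J=\{j:U_j<Rp_j\}$, replaced by the empty set if it has more than $F$ elements. Define

$$\mathsf{Correct}(v,G,p)=\beta\big(v+W([v_J]_s-v_J)\big),\qquad W=G_{[n],J}(G_{J,J}+\lambda I)^{-1}.$$

**Lemma 6 (Contraction).** For every seed, $\|\mathsf{Correct}(v,G,p)-\beta v\|_\infty\le\varepsilon/4$. Moreover, all but a $9\Lambda^{-2}$ fraction of seeds are *good*, in the following sense. Take any $\mu',\tilde v,\tilde G,\tilde p$ such that:

- $\chi(\mu'\|\mu)\le\xi$;
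- $\tilde v$ and $\tilde G$ are entrywise within $\Lambda^{-18}\xi$ of the corresponding quantities for $\mu'$, and $\tilde G$ is positive semidefinite with entries in $[0,1]$;
- $\tilde p$ is entrywise within a factor $e^{\pm\xi}$ of $\sigma(\beta\tilde v)$.

Then $E=\mathsf{Correct}(\tilde v,\tilde G,\tilde p)-\mathsf{Correct}(v,G,p)$ satisfies $\|E\|_p\le\xi/\Lambda$ and $\|E\|_\infty\le1/4$.

An inherited error of size $\xi$ therefore shrinks to $\xi/\Lambda$. This pays for all the growth during the next block.

> **Algorithm 3: Corrected dynamics**
>
> Take a fresh seed for each block. For each round $t$ of block $b$:
>
> 1. Let $z$ consist of $t$ and the first $b$ block seeds.
> 2. For each $k$, write $\sum_\tau\beta_{t,k,\tau}x^\tau=\beta\mu$, where $\tau$ ranges over the earlier blocks and $\mu$ is a distribution.
> 3. For each $i,k$, form $v,G,p$ from $(i,\mu,\beta)$. With the current block seed, set
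> $$y^t_{i,k}=\mathsf{Correct}(v,G,p)+\sum_{\tau<t\text{ in block }b}\beta_{t,k,\tau}\ell_i(x^\tau).$$
> If $\beta=0$, the first term is zero.
> 4. Define $x^t$ by (1), encoding $z$ by Lemma 5(b).

**Theorem 7.** There is an absolute constant $C$ such that, if

$$n\ge2m,\qquad\varepsilon^2m\ge C\log(1/\delta),\qquad\varepsilon^2m\log n\ge C\Big(B\log\frac{nKT}{\varepsilon\delta}+T\log m\Big),$$

then a garbage-free $\varepsilon$-equilibrium can be prepared with $\sqrt n\,(\Lambda\log n)^{O(1)}$ queries.

Lemma 6 and Theorem 7 are proved in Appendices A.5 and A.6. Appendix A.7 deduces Theorems 1 and 2.

## 5 Algorithm for arbitrary precision

Theorem 3 alternates averaging and rounding in a doubling recursion. Its basic step is regret matching [15].

Let $d=mn^2$, and index vectors by triples $(i,j,j')$. Write $u^+$ for the entrywise positive part of $u$. For $u\in\mathbb Z^d$, fix a stationary distribution $x_i(u)$ of the continuous-time Markov chain on $[n]$ with rates $u^+_{ijj'}$. The product $x(u)=\bigotimes_ix_i(u)$ does not depend on the game. Its regret vector is

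$$g(u)_{ijj'}=x_i(u)_j\big(\ell_i(x(u))_j-\ell_i(x(u))_{j'}\big).$$

Stationarity gives $\langle u^+,g(u)\rangle=0$.

For $y\in\mathbb R^d$, let $\mathrm{rd}(y)=\lfloor y+\theta(1,\dots,1)\rfloor$, with $\theta$ uniform in $[0,1)$. Define distributions $\pi_k(v)$ on $\mathbb Z^d$ by taking $\pi_0(v)$ to be the point mass at $v$, and

$$e_k(v)=v+2^k\,\mathbb E_{u\sim\pi_k(v)}g(u),\qquad\pi_{k+1}(v)=\tfrac12\pi_k(v)+\tfrac12\,\mathbb E_\theta\,\pi_k\big(\mathrm{rd}(e_k(v))\big).\tag{3}$$

The algorithm evaluates (3) with sampled estimates of $g$, following every possible value of each rounding. Its target is $q=\mathbb E_{u\sim\pi_k(0)}x(u)$, where $k=\lceil\log_2(2nd/\varepsilon^2)\rceil$. The analysis is in Appendix A.8.

## 6 Quantum lower bounds

Consider the hard instance of [1], in which each player has one hidden action of loss $0$ and all other actions have loss $1$. Measuring a solution to Problem 1 returns any given player's hidden action with probability at least $1-\varepsilon-\delta$.

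For small constants $\varepsilon,\delta$, this requires $\Omega(\sqrt n)$ queries by the search lower bound [16]. For $n=2$, the outcome contains $\Omega(m)$ bits of information about the $m$ hidden bits. This requires $\Omega(m)$ queries by the dimension bound of [17] and Holevo's theorem. Hence the exponent $1/2$ of $n$ in Theorems 1 and 2, and the exponent $1$ of $m$ in Theorem 2, are optimal.

Theorem 4 combines the deterministic lower bound of Hart and Nisan [18] with the known polynomial relation between deterministic and pseudo-deterministic query complexity for total problems [19, 20]. Appendix B gives the argument.

## A Technical details of algorithms

### A.1 Proof of Lemma 4

Let $|\Psi\rangle=\sum_z\sqrt{w_z}|z\rangle|x^z\rangle$. We construct one circuit taking $|0\rangle|0\rangle$ close to $|\Psi\rangle$, and another taking $|0\rangle|q\rangle$ close to $|\Psi\rangle$. Running the first and then the inverse of the second proves the lemma.

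**First circuit.** Suppose that a handle represents $x$. For each $i$, start from the uniform superposition over $j$ and give a flag qubit amplitude $\sqrt{f_i(j)}$. The flagged amplitude is $(1\pm(\zeta/m)^2)/\sqrt n$. Run the exact amplitude amplification routine designed for amplitude $1/\sqrt n$ [14], and flip the flag. This prepares $|x_i\rangle$ with error $O(\zeta/m)$, and hence $|x\rangle$ with error $O(\zeta)$, using $O(m\sqrt n\,Q_2)$ queries.

Now prepare $|w\rangle$ and apply Lemma 3, controlled on $z$. By assumption 3, the squared distance from $|\Psi\rangle$ is $O(\zeta)$.

**Second circuit.** Controlled on $a$, compute a handle for each $z\in D(a)$ and evaluate $f^z(a)=\prod_if_i^z(a_i)$. Prepare the state of the distribution $\tilde\nu_a$ proportional to $\mathbf 1[z\in D(a)]\,w_zf^z(a)$, using a fixed distribution if all these weights vanish. Then uncompute the handles. This costs $O(r(Q_1+mQ_2))$ queries.

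Put $\nu_a(z)=w_zx^z(a)/q(a)$. By Lemma 3, the squared distance from $|\Psi\rangle$ is at most

$$\sum_aq(a)\,\mathbb E\|\tilde\nu_a-\nu_a\|_1.\tag{4}$$

For the analysis, replace $f^z$ by zero whenever its handle represents no product distribution. By assumption 2, this changes (4) by $O(\zeta)$. A handle representing $x$ satisfies $\|f^z-x\|_1\le\zeta$. So after the replacement $\|f^z\|_1\le2$ always, and assumption 3 gives $\sum_zw_z\mathbb E\|f^z-x^z\|_1=O(\zeta)$.

For nonnegative vectors $u\ne0$ and $u'$, the $\ell_1$ distance between their normalizations is at most $2\|u-u'\|_1/\|u\|_1$. Therefore (4) is at most

$$O(\zeta)+2\Pr[z\notin D(a)]+2\sum_zw_z\mathbb E\|f^z-x^z\|_1=O(\zeta).\qquad∎$$

### A.2 Proof of Theorem 5

**Correctness.** Let $M(y)=\mathbb E\hat\mu$ and $Y(y)=\mathbb E\hat y$ be the expected outputs of $\mathsf{Block}(y)$. Then $Y(y)_i=y_i+\varepsilon H\ell_i(M(y))$. Define

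$$y^0=0,\qquad y^{b+1}=Y(y^b),\qquad q=\frac1B\sum_{b<B}M(y^b).$$

These objects depend only on the game.

Let $\Phi(u)=\ln\sum_je^{-u_j}$. For $\ell\in[0,1]^n$, Hoeffding's lemma gives $\Phi(u+\varepsilon\ell)\le\Phi(u)-\varepsilon\langle\sigma(u),\ell\rangle+\varepsilon^2/8$. Sum this over a block and take expectations. Each round uses a product distribution and $\Phi$ is convex, so

$$\Phi(y_i^{b+1})\le\mathbb E\,\Phi(\hat y_i)\le\Phi(y_i^b)-\varepsilon H\,\mathbb E_{M(y^b)}\mathcal L_i+H\varepsilon^2/8 .$$

We have $\Phi(0)=\ln n$ and $\Phi(y_i^B)\ge-\varepsilon BH\min_j\ell_i(q)_j$. Summing over blocks yields

$$\mathbb E_q\mathcal L_i-\min_j\ell_i(q)_j\le\frac{\ln n}{\varepsilon BH}+\frac\varepsilon8\le\varepsilon .$$

Thus $q$ is an $\varepsilon$-CCE.

**Stability.** Couple two blocks started at $y$ and $y'$. While their sampled profiles agree, their vectors differ by exactly $y-y'$. By (S1), they ever disagree with probability at most $mH\|y-y'\|_\infty/2$. Since $M(y)$ is the law of the profile drawn in a uniformly random round,

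$$\|M(y)-M(y')\|_1\le mH\|y-y'\|_\infty,\qquad\|Y(y)-Y(y')\|_\infty\le(1+mH^2)\|y-y'\|_\infty .$$

Set

$$\eta=\frac{\zeta}{mH(1+mH^2)^B},\qquad N=\Big\lceil\frac{H^2}{\eta^2}\ln\frac{2mnB}{\zeta}+\frac{e^{mH}}{\zeta^2}\Big\rceil .$$

By Hoeffding's inequality, with probability at least $1-\zeta$ we have $\|\tilde y^{b+1}-Y(\tilde y^b)\|_\infty\le\eta$ for all $b$. In that case $\|\tilde y^b-y^b\|_\infty\le(1+mH^2)^b\eta$, so $\|M(\tilde y^b)-M(y^b)\|_1\le\zeta$.

Next, condition on $\tilde y^b$ and put $x=\bigotimes_i\sigma(\tilde y_i^b)$. By (S2), every run of the block satisfies $\hat\mu\le e^{mH}x$. Hence $\operatorname{Var}\hat\mu(a)\le e^{mH}x(a)M(\tilde y^b)(a)$, and Cauchy–Schwarz gives

$$\mathbb E\|\tilde\mu^b-M(\tilde y^b)\|_1\le\sum_a\sqrt{\operatorname{Var}\hat\mu(a)/N}\le\sqrt{e^{mH}/N}\le\zeta .$$

Altogether, $\mathbb E\|\tilde q-q\|_1=O(\zeta)$.

**Query complexity.** Let $S=NBH$. Every entry of every vector in the algorithm is a known linear combination of at most $S$ losses. By Lemma 2, all the samples, and handles for the $S$ product components of $\tilde q$, cost $\sqrt n\,(mS/\zeta)^{O(1)}$ queries.

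Given these handles, apply Lemma 4 with every list equal to the full set of $S$ labels. This prepares $|\tilde q\rangle$ within the same query bound. By Lemma 3, the final state has squared distance $O(\zeta)\le\delta^2$ from $|q\rangle|0\rangle$. ∎

### A.3 Proof of Lemma 5

**(a)** Hoeffding's inequality and a union bound give vectors $b^z\in\{\pm1\}^m$ with $|\langle b^z,b^{z'}\rangle|\le\gamma^2m/8$ for $z\ne z'$. Let $h(a)_i=1$ if $a_i=1$, and $h(a)_i=-1$ otherwise. Set

$$D(a)=\{z:|\langle b^z,h(a)\rangle|\ge\gamma m/2\}.$$

If $|D(a)|=r$, add the corresponding vectors with suitable signs. Cauchy–Schwarz gives $(r\gamma m/2)^2\le m(rm+r^2\gamma^2m/8)$, so $r\le8/\gamma^2$.

Let $\theta=1$ if $\mathbb E_{\bar x}\langle b^z,h(a)\rangle\ge0$, and $\theta=-1$ otherwise. Choose $c\in\{1,2\}^m$ with $h(c)=\theta b^z$. Under the perturbed distribution, $\theta\langle b^z,h(a)\rangle$ is a sum of independent signs with mean at least $\gamma m$. Hoeffding's inequality gives the claimed probability.

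**(b)** Choose a prime between $n/2$ and $n$, and identify the elements of its field with distinct actions. Assign to the labels distinct Reed–Solomon codewords $c(z)$ of length $m$ and dimension $\lfloor\gamma^2m/13\rfloor$. Let $D(a)$ contain the labels whose codewords agree with $a$ in at least $\gamma m/2$ positions.

If there were $r=\lceil4/\gamma\rceil\le5/\gamma$ such labels, their agreement sets would cover at least $r\gamma m/2-\binom r2\gamma^2m/13>m$ positions. Hence $|D(a)|<r$. Finally, the coordinates of $a$ agree with $c(z)$ independently, each with probability at least $\gamma$. The Chernoff bound gives failure probability at most $e^{-\gamma m/8}$. ∎

### A.4 Proof of Theorem 6

**Correctness.** Let $x^z$ be the distribution that Algorithm 2 defines at label $z$. Let $w$ be the law of $z$ for a uniform round and uniform shifts. By Lemma 1 and convexity, $q=\sum_zw_zx^z$ is an $\varepsilon$-equilibrium. There are at most $TP^T$ labels. The hypothesis on $m$ and Lemma 5(a) therefore give assumption 1 of Lemma 4.

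**Query complexity.** Given $z$, we compute the trajectory explicitly. Suppose that the earlier distributions are known. Amplitude estimation approximates an unrounded entry within $\rho\theta$ using $\tilde O(T/(\rho\theta))$ queries. Try $\theta=1/2,1/4,\dots$ while $\theta\ge1/P$, and stop when the margin of the estimate exceeds $\theta$. At that point its rounded value is exactly right.

The true entry is independent of the current shift. We go past level $\theta$ only if its margin is at most $2\theta$, which has probability at most $5\theta$ by (2). Thus each entry has expected cost $\tilde O(T/\rho)$ and is left unresolved with probability $O(1/P)$.

There are $mnKT$ entries. Abort and return the uniform distribution if an entry is unresolved, or if the cost exceeds $1/\zeta$ times the bound on its expectation. The result is always an explicit product distribution, and it equals $x^z$ with probability $1-O(\zeta)$ for $z\sim w$. Lemma 4 applies with $Q_1=\tilde O(mnKT^2/(\varepsilon\zeta))$, $Q_2=0$ and $r=8/\gamma^2$. ∎

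### A.5 Proof of Lemma 6

**Operator bounds.** Each row of $G_{[n],J}$ has Euclidean norm at most $\sqrt F$, and $\|(G_{J,J}+\lambda I)^{-1}\|\le1/\lambda$. Hence

$$\|W\|_{\infty\to\infty}\le F/\lambda=\Lambda^{16}.\tag{5}$$

So the correction has size at most $T\Lambda^{16}\rho\le\varepsilon/4$, which proves the first assertion.

If $\tilde W$ is formed from $\tilde G$ with the same test set, the resolvent identity gives

$$\|\tilde W-W\|_{\infty\to\infty}\le\Big(\frac F\lambda+\frac{F^2}{\lambda^2}\Big)\|\tilde G-G\|_{\max}\le2\Lambda^{32}\|\tilde G-G\|_{\max}.\tag{6}$$

**Good seeds.** Regard $\phi_j(a)=\mathcal L_i(j,a_{-i})$ as a vector of norm at most $1$ in $L^2(\mu)$. Let $J_0=\{j:U_j<Rp_j\}$ and $\pi_j=\Pr[j\in J_0]$. Then $\min\{1,Rp_j\}\le\pi_j\le Rp_j+1/P$. Define the operators

$$\Sigma=\sum_jp_j\phi_j\phi_j^*,\qquad\hat\Sigma=\sum_{j\in J_0}\frac{p_j}{\pi_j}\phi_j\phi_j^* .$$

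By pairwise independence,

$$\mathbb E\|\hat\Sigma-\Sigma\|_{\mathrm{HS}}^2\le\sum_jp_j^2\,\frac{1-\pi_j}{\pi_j}\le\frac1R .$$

Call a seed good if it satisfies these four conditions.

1. $\|\hat\Sigma-\Sigma\|\le\lambda$. This fails with probability at most $1/(R\lambda^2)=\Lambda^{-2}$.
2. $|J_0|\le F$, so that $J=J_0$. This fails with probability at most $(R+1)/F\le2\Lambda^{-2}$.
3. $|U_j-Rp_j|>\Lambda\xi Rp_j$ for all $j$. This fails with probability at most $2\Lambda\xi R+n/P\le\Lambda^{-2}$.
4. Each $v_j$ with $j\in J$ has margin greater than $2\xi/\rho$. The shift is independent of $J$, so by (2) this fails with probability at most $F(4\xi/\rho+1/P)\le5\Lambda^{-2}$.

**Contraction.** Fix a good seed. The hypotheses give $\|\tilde v-v\|_\infty\le2\xi$ and $\|\tilde G-G\|_{\max}\le2\xi$. By (S2), $|\ln(\tilde p_j/p_j)|\le(4T+1)\xi$, so $|\tilde p_j/p_j-1|\le\Lambda\xi$. By conditions 3 and 4, the two calls to $\mathsf{Correct}$ use the same test set and the same rounded values.

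Write $\tilde v-v=u+u'$, where $u=\ell_i(\mu')-v$ and $\|u'\|_\infty\le\Lambda^{-18}\xi$. Then

$$E=\beta\Big[(u-Wu_J)+(u'-Wu'_J)+(\tilde W-W)\big([\tilde v_J]_s-\tilde v_J\big)\Big].$$

By (5) and (6), the second and third terms in the bracket have $\ell_\infty$ norms at most $2\Lambda^{-2}\xi$ and $4\Lambda^{-2}\xi$. The first has $\ell_\infty$ norm at most $2\Lambda^{16}\xi$. This proves $\|E\|_\infty\le1/4$.

It remains to bound the first term in $\|\cdot\|_p$. Put $h=\mu'/\mu-1$, so that $\|h\|\le\xi$ and $u_j=\langle\phi_j,h\rangle$. Define $A:L^2(\mu)\to\mathbb R^J$ by $(Af)_j=\langle\phi_j,f\rangle$. Since $G_{J,J}=AA^*$,

$$(u-Wu_J)_j=\langle\phi_j,g\rangle,\qquad g=h-A^*(AA^*+\lambda I)^{-1}Ah=\lambda(A^*A+\lambda I)^{-1}h .$$

The spectral theorem gives $\|g\|\le\xi$ and $\langle g,A^*Ag\rangle\le\lambda\xi^2$. Also $\hat\Sigma\preceq A^*A$, because $p_j/\pi_j\le1$. By condition 1,

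$$\|u-Wu_J\|_p^2=\langle g,\Sigma g\rangle\le\langle g,A^*Ag\rangle+\lambda\|g\|^2\le2\lambda\xi^2 .$$

Consequently $\|E\|_p\le8T\Lambda^{-2}\xi\le\xi/\Lambda$. ∎

### A.6 Proof of Theorem 7

**Correctness.** Let $x^z$ be the distribution that Algorithm 3 defines at label $z$, and let $w$ be the law of $z$ for a uniform round and uniform seeds. By Lemma 1, the first assertion of Lemma 6, and convexity, $q=\sum_zw_zx^z$ is an $\varepsilon$-equilibrium.

There are at most $TP^{3B}$ labels. Since $BH\le2T$,

$$\log|Z|=O\Big(B\log\frac{nKT}{\varepsilon\delta}+T\log m\Big).$$

The hypotheses and Lemma 5(b) therefore give assumption 1 of Lemma 4.

**Implementation.** Given $z$, we simulate Algorithm 3 with the seeds in $z$. After defining the simulated distribution $\tilde x^t$, draw and store

$$N=\big\lceil\Lambda^{132}\ln(4mn^2T/\zeta)\big\rceil$$

independent profiles from it. Replace every later expectation over $x^t$ by the empirical mean over these profiles. By Hoeffding's inequality, with probability at least $1-\zeta$, all empirical means of losses $\mathcal L_i(j,\cdot)$ and of products $\mathcal L_i(j,\cdot)\mathcal L_i(j',\cdot)$ are within $\Lambda^{-66}=\Lambda^{-18}\xi$ of their expectations under $\tilde x^t$. The empirical matrices are positive semidefinite.

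In each call to $\mathsf{Correct}$, obtain $\tilde p$ by estimating the normalization of $\sigma(\beta\tilde v)$ within a factor $e^{\pm\xi}$. Find the test set by at most $F+1$ searches, and read the losses of the test actions at all stored profiles. Finally, return a handle for $\tilde x^t$, again with normalizations accurate to $e^{\pm\xi}$. This gives assumption 2 of Lemma 4 for every $z$, whether or not its seeds are good.

**Stability.** In the exact trajectory, the inputs to $\mathsf{Correct}$ in a block depend only on earlier block seeds. There are at most $mKT\le\Lambda$ calls. By Lemma 6, the seeds are good for all of them with probability at least $1-9/\Lambda\ge1-\zeta$. Assume this, and assume that all estimates and searches succeed.

We claim that $\chi_t:=\chi(\tilde x^t\|x^t)\le\xi$ in every round. Suppose that this holds for all earlier blocks. By joint convexity, the simulated history $\mu'$ in any current call satisfies $\chi(\mu'\|\mu)\le\xi$, so Lemma 6 applies. For a round $t$ of the current block, put

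$$S_t=\frac{2^{H+1}\xi}{\Lambda}+\sum_{\tau<t\text{ in this block}}\chi_\tau .$$

Consider $y=y^t_{i,k}$ and its simulated version $\tilde y$. The entries of $y-\beta v$ lie in $[-1/4,\,H-3/4]$. By (S2), $\sigma(y)\le e^Hp$, and hence $\|\cdot\|_{\sigma(y)}\le2^H\|\cdot\|_p$. The loss vector of each earlier round $\tau$ in the block has $\ell_\infty$ error at most $\chi_\tau+\Lambda^{-18}\xi$. Lemma 6 now gives

$$\|\tilde y-y\|_{\sigma(y)}\le S_t,\qquad\|\tilde y-y\|_\infty\le\tfrac14+S_t .$$

The two trajectories use the same codeword, because it depends only on the label. As long as $S_t\le\xi$, (S3) and joint convexity give $\chi(\tilde x_i^t\|x_i^t)\le3S_t$. Therefore

$$\chi_t\le\sqrt{(1+9S_t^2)^m-1}\le5mS_t ,$$

so $S_t+\chi_t\le6mS_t$. By induction through the block,

$$S_t+\chi_t\le(6m)^H2^{H+1}\xi/\Lambda\le\xi .$$

This proves the claim. The returned functions thus satisfy $\|f_i-x_i^z\|_1\le3\xi\le(\zeta/m)^2$, which gives assumption 3 of Lemma 4.

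**Query complexity.** Once the losses of the test actions are stored, entry $j$ of any $\tilde v$ or $\tilde y$ is computed exactly by querying action $j$ at the at most $NT$ stored profiles. The simulation makes $(\Lambda\log n)^{O(1)}$ calls to Lemma 2, each with accuracy $\Lambda^{-O(1)}$. Lemma 4 applies with $Q_1=\sqrt n\,(\Lambda\log n)^{O(1)}$, $Q_2=NT$ and $r=8/\gamma^2$. ∎

### A.7 Proofs of Theorems 1 and 2

Fix $\varepsilon,\delta$. Let $m_0$ be a sufficiently large constant depending on them, and put

$$\kappa=\max\big\{m_0,\ \lceil(\log n\log\log n)^{1/3}\rceil\big\}.$$

For Theorem 1, use MWU, so that $K=1$ and $T=\Theta(\log n)$. There are three cases.

- **$m\le\kappa$.** Apply Theorem 5 with $H=\kappa$. Both $mH$ and $B\log(mH)$ are $O(\kappa^2)$, so the cost is $\sqrt n\,2^{O(\kappa^2)}$.
- **$m>\kappa$ and $n<2m$.** The hypothesis of Theorem 6 holds because $m\ge m_0$. The cost is $\tilde O(m^2)$.
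- **$m>\kappa$ and $n\ge2m$.** Take $H=\lceil C'T/m\rceil$ for a large constant $C'$. Then $B\le m/C'+1$, and the hypotheses of Theorem 7 hold once $C'$, and then $m_0$, are large enough. Moreover,
$$(12m)^H\le12m\cdot2^{O(\log n\log\kappa/\kappa)}=m\,2^{O(\kappa^2)}.$$
The cost is $m^{O(1)}\sqrt n\,2^{O(\kappa^2)}$.

For Theorem 2, use multi-scale MWU, so that $KT$ is polylogarithmic in $n$. If $m\ge(\log2n)^C$ for a large enough $C$, then $KT\le m$ and Theorem 6 applies. It gives $\tilde O(mn)$ queries, which is $m^{O(1)}$ when $n<2m$. When $n\ge2m$, Theorem 7 also applies with $H=1$ and gives $m^{O(1)}\sqrt n$ queries. ∎

### A.8 Proof of Theorem 3

**Correctness.** The rounding $\mathrm{rd}(y)$ has mean $y$, changes each coordinate by at most $1$, and takes at most $d+1$ values. With a common $\theta$, it satisfies $\Pr[\mathrm{rd}(y)\ne\mathrm{rd}(y')]\le\|y-y'\|_1$.

The convex function $\Phi(y)=\|y^+\|_2^2$ obeys $\Phi(y+u)\le\Phi(y)+2\langle y^+,u\rangle+\|u\|_2^2$. Hence

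$$\Phi(e_0(v))\le\Phi(v)+d,\qquad\mathbb E_\theta\,\Phi(\mathrm{rd}(y))\le\Phi(y)+d .$$

Because the rounding is unbiased, (3) implies $e_{j+1}(v)=\mathbb E_\theta\,e_j(\mathrm{rd}(e_j(v)))$. Convexity and induction give

$$\Phi(e_j(v))\le\Phi(v)+(2^{j+1}-1)d .$$

The regret vector of $q$ is $2^{-k}e_k(0)$, so its positive part has Euclidean norm at most $\sqrt{2d/2^k}$. The gain from any deviation $\phi$ is a sum of $n$ of its coordinates. It is therefore at most $\sqrt{2nd/2^k}\le\varepsilon$.

**Query complexity.** The recursion visits at most $(d+2)^k$ lattice points. On the first visit to $u$, estimate $g(u)$ within $\eta$ in $\ell_1$ by classical sampling, with total failure probability at most $\zeta$. For the analysis, set $\tilde g=g$ at unvisited points. Let $D_j$ be the supremum over $v$ of the $\ell_1$ distance between $\pi_j(v)$ and its version defined from $\tilde g$.

The error in $e_j(v)$ is at most $2^j(dD_j+\eta)$ in $\ell_1$. Coupling the roundings gives

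$$D_0=0,\qquad D_{j+1}\le D_j+2^j(dD_j+\eta).$$

Thus $D_k\le(1+2^kd)^k\eta$. Choose $\eta=\zeta(1+2^kd)^{-k}$. Since $k=O(\log(mn/\varepsilon))$, the total number of queries is $(mn/\varepsilon)^{O(\log(mn/\varepsilon))}\delta^{-O(1)}$.

The algorithm returns an explicit distribution $\tilde q$ with $\mathbb E\|\tilde q-q\|_1=O(\zeta)$. Preparing $|\tilde q\rangle$ takes no further queries, and Lemma 3 removes the garbage. ∎

## B Technical details of lower bounds

*Proof of Theorem 4.* Hart and Nisan [18, Theorem A and Lemma 2] show that, for a constant $\varepsilon_0>0$, a deterministic algorithm needs $2^{\Omega(m)}$ queries to output an $\varepsilon_0$-CE of a two-action game, in any representation. Their proof uses only three payoff values. On games with these values, the assumed $Q$-query algorithm computes a total function $f$. We convert it to a deterministic algorithm by the standard certificate argument.

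Call a set of positions *sensitive* at an input if some change confined to that set changes $f$. Let $b$ be the largest number of disjoint sensitive sets at any input. The hybrid argument [16] gives $b=O(Q^2)$.

A minimal sensitive set has size at most $b$, because each of its positions is sensitive on its own at the changed input. The union of a maximal disjoint family of minimal sensitive sets is therefore a certificate of size at most $b^2$. Fix such a certificate for every input.

As long as two inputs consistent with the answers so far have different values of $f$, query both of their certificates. One of these inputs has a different value from the true input. Its certificate must conflict with the true input's certificate, at a position not queried before. After at most $b^2$ rounds, the value of $f$ is determined.

This deterministic algorithm uses at most $2b^4=O(Q^8)$ queries, so $Q=2^{\Omega(m)}$. ∎
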